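# Polynomial-Time Learning of Deterministic, Well-Conditioned Overcomplete Analysis Operators from Gaussian Cosparse Signals

Claude

*Autonomous unpublished manuscript*

**Abstract.** We consider the recovery of an overcomplete analysis operator $\Omega\in\mathbb R^{a\times n}$ from signals that are Gaussian in the null space of $q$ randomly chosen rows. We give a global recovery guarantee for deterministic operators. Suppose that the rows have unit norm, that $\|\Omega\|$ is bounded and that $q\le(1-\theta)n$. Suppose also that, for nearly all sets of at most $q$ rows, every row is either in their span or at distance at least $\delta$ from it. Then, for large $n$, a randomised algorithm computes from noiseless signals, in polynomial time, a list that contains every row exactly. The list contains nothing else if, for instance, the rows are in general position. The exponent of the running time depends on $\|\Omega\|$, $\theta$ and $\delta$, while that of the training size is absolute. No incoherence, tightness or initial estimate is needed. The proof rests on a correlation inequality, by which the fourth cumulant of the signals dominates a rank-one term for each row. The theorem covers every bounded operator after a random perturbation of fixed size, and all polynomially incoherent uniformly normalised tight frames of bounded redundancy. When rows enter the cosupport independently, the method also finds all rows of bounded integer filter banks in an unknown orthonormal basis, at most cosparsity levels.

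## I. Introduction

A class of signals can often be described by the linear measurements that tend to vanish on it. Piecewise constant images, for example, are annihilated by most finite differences. When these measurements are unknown, one would like to infer them from examples. This paper asks when that can be done correctly and efficiently.

### A. Cosparse Signal Models

In the cosparse analysis model [2], a signal $x\in\mathbb R^n$ is orthogonal to many rows of an operator $\Omega\in\mathbb R^{a\times n}$, with $a\ge n$. The regime of most interest has bounded redundancy $a/n$ and a number of vanishing rows proportional to $n$. Each signal then lies on many of the $a$ hyperplanes at once, and we are not told which.

### B. Model Adaptation

Yaghoobi, Nam, Gribonval and Davies [1] proposed to learn $\Omega$ by minimising $\|\Omega X\|_1$ over uniformly normalised tight frames (UNTFs). They studied local optimality for this non-convex program. In their experiments, a reference operator could be recovered from Gaussian signals orthogonal to $q$ random rows, with a success rate that fell as the starting point moved away from it.

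This leaves open whether a *given* operator can be recovered from such signals by an efficient method with no starting point. The question matters most for structured operators, which are usually coherent and have linearly dependent rows.

### C. Contributions

1. We prove that all rows of every bounded, *separated* operator (Definition 1) can be found exactly in polynomial time, in the noiseless signal model of [1], for $1\le q\le(1-\theta)n$ and large $n$ (Theorem 1).
2. For independent cosupports, we prove a cumulant inequality that holds for every operator (Proposition 1). It gives exact recovery under row-by-row conditions (Theorem 2). Under a bound on $\|\Omega\|$ alone, it gives a polynomial-size list that approximates the responses of most rows, even with Gaussian noise (Theorem 3).
3. We verify the hypotheses for randomly perturbed operators, for polynomially incoherent UNTFs and, at most cosparsity levels, for bounded integer filter banks (Section IV).

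Throughout, "polynomial time" means that the conditioning parameters are fixed.

### D. Related Work

Other analysis learning methods include [3], [4] and [5]. Sandbichler and Schnass [5] prove descent and stationarity results, and point out that even a local convergence analysis is difficult. Seibert *et al.* [6] bound the deviation of an empirical learning objective from its mean. These results do not show that the generating operator is found.

For square orthogonal operators, the problem is complete dictionary learning, where exact recovery is known [7], [8]. Our final linear program follows the rounding used there. For overcomplete *synthesis* dictionaries, Ma, Shi and Steurer [10], building on [9], reach any fixed accuracy in polynomial time at a small constant relative sparsity. They need a tensor close to a sum of rank-one terms, whereas we use only a one-sided inequality. From their work we take the idea of waiting for a Gaussian vector that is unusually aligned with a component.

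The case $q=1$ is a mixture of hyperplanes. Subexponential [11] and quasi-polynomial [12] algorithms are known for it, without a bound on $\|\Omega\|$. List-decodable subspace recovery [13]–[15] reaches small error for anti-concentrated inliers, with a list whose size is independent of the dimension. In our main regime, at least $n$ hyperplanes each carry a constant fraction of the data, so those guarantees cannot apply.

Fourth cumulants and derivatives of the characteristic function are standard in independent component analysis; see [16]. Fourier moments are also used in [11]. Harris' inequality has been applied to Gaussian mixtures with monotone covariances, for other purposes, in [17] and [18].

### E. Notation and Terminology

We assume $a\ge n\ge2$ and that the rows $\omega_1,\dots,\omega_a$ have unit norm. With this scaling a UNTF satisfies $\Omega^T\Omega=(a/n)I$, and $\|\Omega\|^2\le\rho$ implies $a\le\rho n$. We write $|\cdot|$ for the Euclidean norm, $\|\cdot\|$ for the operator norm and $\succeq$ for the semidefinite order. Unless stated otherwise, $c$ and $C$ are positive absolute constants that may change between occurrences.

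For an index set $\Lambda$, the orthogonal projector onto the common null space of the rows in $\Lambda$ is $Q_\Lambda$. Thus $|Q_\Lambda w|$ is the distance from $w$ to the span of these rows.

We work in exact real arithmetic, with Gaussian sampling. Symmetric eigenvalue problems, linear programs and ball-constrained least squares problems of polynomial size are counted as polynomial-time operations.

### F. Organisation of the Paper

Section II formulates the problem and states the main results. Section III presents the algorithm, Section IV gives examples, and Section V concludes. The appendices contain the remaining proofs.

## II. Formulation and Recovery Guarantees

### A. Training Signals

The training signals are independent copies of
$$x=Q_\Lambda g,\qquad g\sim\mathcal N(0,I),$$
where $\Lambda$ is independent of $g$. We use two models for the cosupport.

- In $\mathsf U(q)$, which is the model of [1], $\Lambda$ is a uniform set of $q$ rows, and we put $p=q/a$.
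- In $\mathsf B(p)$, with $0<p<1$, each row enters $\Lambda$ independently with probability $p$.

Write $Q=Q_\Lambda$, $\Sigma=\mathbb EQ=\mathbb Exx^T$ and $\pi(w)=\mathbb P(\langle w,x\rangle=0)$. For fixed $w$, the events $\langle w,x\rangle=0$ and $Qw=0$ agree almost surely. Every row has $\pi(\omega_i)\ge p$. Rows are always recovered up to sign and order.

*Remark 1.* Suppose that a finite set $\mathcal R$ contains all the rows. For a fresh signal $x$, the members of $\mathcal R$ orthogonal to $x$ almost surely span the same space as the rows in $\Lambda$. So $\mathcal R$ assigns the correct subspace to the signal even if it contains additional vectors.

### B. Separated Operators

**Definition 1 (Separated).** A set $\Lambda$ is *$\delta$-bad* if $0<|Q_\Lambda\omega_j|<\delta$ for some $j$. The operator is *$(q,\delta)$-separated* if, for every $k\le q$, at most a fraction $a^{-3}$ of the sets of size $k$ are $\delta$-bad.

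This permits exact linear dependencies, and correlations between rows as large as $\sqrt{1-\delta^2}$. It holds, in particular, if all submatrices with at most $q+1$ rows have smallest nonzero singular value at least $\delta$.

**Theorem 1.** *For $\rho\ge1$ and $\delta,\theta\in(0,1)$ there is $C_1=C_1(\rho,\delta,\theta)$ with the following property. Let $n\ge C_1$ and $1\le q\le(1-\theta)n$. Let $\Omega$ be $(q,\delta)$-separated, with $\|\Omega\|^2\le\rho$. Given $a,q,\rho,\delta,\theta$ and $n^C$ signals from $\mathsf U(q)$, Algorithm 1 runs in time $n^{C_1}$. With probability at least $1-1/n$:*

*(a) its output contains every row of $\Omega$;*

*(b) its output contains nothing else, provided that all but a fraction $a^{-3}$ of the sets of $\lceil(1-\theta/2)n\rceil$ rows are linearly independent.*

### C. Extension to Other Operators

Separation constrains all rows simultaneously. For independent cosupports, conditions on a single row $\omega_i$ suffice. With $c_0=10^{-3}$, the first two are
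$$\Sigma\succeq\gamma I,\qquad \mathbb E[Q\mid i\in\Lambda]\succeq\gamma(I-\omega_i\omega_i^T),\tag{R1}$$
$$\mathbb P(0<|Q\omega_i|<\delta)\le c_0p\gamma.\tag{R2}$$
Condition (R1) says that the signals fill both the space and the hyperplane of the row. Condition (R2) says that the row is seldom nearly, but not exactly, in the span of the cosupport.

The third condition concerns the energy $h_i(p)=\mathbb E\langle\omega_i,x\rangle^2$ under $\mathsf B(p)$, which is a non-increasing polynomial in $p$. Put
$$\chi_i(p)=|h_i'(p)|+2\,\frac{1-h_i(p)}p .$$

**Theorem 2.** *Let $\Omega$ be arbitrary, let $\gamma,\delta\in(0,1)$ and $\chi\ge1$, and put $N=2a\chi/(p\gamma\delta)$. Given these parameters and $N^C$ signals from $\mathsf B(p)$, Algorithm 1 runs in time $N^{C\chi^2/(\gamma^6\delta^2)}$. With probability at least $1-1/n$, its output contains every row that satisfies (R1), (R2) and $\chi_i(p)\le\chi$, and every output vector $w$ has $\pi(w)\ge(1-1/n)p$.*

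*For each $i$, the set $\{p:\chi_i(p)>\chi\}$ has Lebesgue measure at most $6/\chi$.*

Approximate list recovery needs none of these three conditions.

**Theorem 3.** *Let $\|\Omega\|^2\le\rho$, $\eta\in(0,1)$ and $\sigma\ge0$, with $a,p,\rho,\sigma$ known. Suppose that we observe $l=(2a\rho(1+\sigma)/(p\eta))^C$ signals from $\mathsf B(p)$, each with independent $\mathcal N(0,\sigma^2I)$ noise added. In time $l^Cn^{C_2}$, where $C_2=C_2(\rho,\eta)$, one can compute at most $n^{C_2}$ vectors in the unit ball with the following property. With probability at least $1-1/n$, for all but at most $\eta a$ indices $i$, one of these vectors $w$ satisfies $\mathbb E\langle w-\omega_i,x\rangle^2\le\eta$.*

## III. Analysis Operator Learning Algorithm

### A. Global Search

The fourth cumulant of $x$, contracted twice with $v$, is the symmetric matrix
$$T(v)=\mathbb E[\langle v,x\rangle^2xx^T]-(v^T\Sigma v)\Sigma-2\Sigma vv^T\Sigma .$$
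Given $\Lambda$, the mean of $\langle v,x\rangle^2\langle w,x\rangle^2$ is $|Qv|^2|Qw|^2+2(v^TQw)^2$. Hence
$$w^TT(v)w=\operatorname{Cov}(|Qv|^2,|Qw|^2)+2\operatorname{Var}(v^TQw).\tag{1}$$
The projector depends on $\Lambda$ in a complicated way, but it is monotone: adding a row can only decrease it. This gives the main inequality of the paper.

**Proposition 1.** *Under $\mathsf B(p)$, for every operator, every row $\omega$ and every $v$,*
$$T(v)\succeq p\,\langle v,b\rangle^2\,bb^T,\qquad b=\Sigma\omega .$$

*Proof.* Let $\omega=\omega_i$ and $A=\mathbb E[Q_{\Lambda\setminus\{i\}}-Q_{\Lambda\cup\{i\}}]$. Then $0\preceq A\preceq I$ and $A\omega=b/(1-p)$. Therefore
$$v^TAv\ge|Av|^2\ge\langle Av,\omega\rangle^2=\langle v,b\rangle^2/(1-p)^2 .$$
Harris' inequality [19] states that two decreasing functions of independent bits have non-negative covariance. It applies to $|Qv|^2$ and $|Qw|^2$ after conditioning on whether $i\in\Lambda$. By the law of total covariance,
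$$\operatorname{Cov}(|Qv|^2,|Qw|^2)\ge p(1-p)(v^TAv)(w^TAw)\ge p\langle v,b\rangle^2\langle w,b\rangle^2 .$$
Now use (1). ∎

A Gaussian vector with covariance $T(v)$ thus has an independent component along $b$, of size proportional to $|\langle v,b\rangle|$. If the total variance is controlled, there is a constant probability that the new vector is twice as well correlated with $b$ as $v$ was. A random start needs $O(\log n)$ consecutive doublings, which occur with inverse polynomial probability. The argument needs only the following weaker form of the inequality.

**Definition 2 (Visible, regular).** A row $\omega$, with $b=\Sigma\omega$, is *$(\gamma,\chi)$-visible* if $\omega^T\Sigma\omega\ge\gamma$, $\operatorname{tr}T(\omega)\le\chi p$ and
$$T(v)+\frac{\chi p}n|v|^2I\succeq\frac p\chi\langle v,b\rangle^2bb^T\quad\text{for all }v.\tag{2}$$
It is *$(\gamma,\chi,\delta)$-regular* if it also satisfies (R1) and (R2).

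Let $\hat\Sigma$ and $\hat T$ be computed from empirical moments. Define $\Gamma(v)$ and the symmetric matrix $W$ by
$$\Gamma(v)=\hat T(v)+\frac{3\chi p}n|v|^2I,\qquad v^TWv=\operatorname{tr}\Gamma(v).$$
The *cumulant walk* starts from a uniform unit vector $u_0$. For $k=0,\dots,k_0=\lceil\log_2n\rceil$, it draws
$$y_{k+1}\sim\mathcal N\big(0,\Gamma(W^{-1/2}u_k)\big),\qquad u_{k+1}=\frac{W^{-1/2}y_{k+1}}{|W^{-1/2}y_{k+1}|}.\tag{3}$$
It returns $y=y_{k_0+1}/|y_{k_0+1}|$.

### B. Row Update

A rough estimate $v$ of a row is improved by weighting the signals with $\cos(\langle v,x\rangle/(2\varepsilon))$. The oscillation nearly cancels the contribution of signals off the hyperplane. An $\ell_1$ program then makes the estimate exact. Put
$$\varepsilon_0=\frac{\delta}{8\sqrt{\log(1/(c_0p\gamma))}},\qquad \tau=\frac{\delta(p\gamma)^2}{512},\qquad \varepsilon_*=\frac{\tau p\gamma}{16},$$
and let $J\ge0$ be the least integer with $2^{-J}\varepsilon_0\le\varepsilon_*$.

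**Algorithm 1: Cumulant Walk Analysis Operator Learning**

**Input:** $a,p,\gamma,\chi,\delta$, and $J+3$ independent batches of $l_0$ signals.

1. Compute $\hat\Sigma$ and $\hat T$ from the first batch.
2. Repeat $M$ times, with the same batches and independent walks:
   - Run (3), and set $v=\hat\Sigma^{-1}y/|\hat\Sigma^{-1}y|$.
   - For $j=0,\dots,J-1$, put $\varepsilon=2^{-j}\varepsilon_0$. Let $\hat H$ be the average of $\cos(\langle v,x\rangle/(2\varepsilon))\,xx^T$ over batch $j+2$. Replace $v$ by a unit eigenvector for the least eigenvalue of $\hat H$.
   - On batch $J+2$, solve the following program, and store a normalised minimiser:
$$\min_w\sum_{x:\,|\langle v,x\rangle|\le\tau}|\langle w,x\rangle|\quad\text{s.t.}\quad\langle w,v\rangle=1.\tag{4}$$
3. **Output:** the distinct stored vectors that annihilate at least a fraction $(1-1/(2n))p$ of the last batch.

A repetition is abandoned if one of its operations is undefined.

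**Proposition 2.** *Let $N=2a\chi/(p\gamma\delta)$. In either model, one can take $l_0=N^C$ and $M=N^{C\chi^2/(\gamma^6\delta^2)}$ so that the following holds with probability at least $1-1/n$. The output contains every $(\gamma,\chi,\delta)$-regular row, and every output vector has $\pi(w)\ge(1-1/n)p$.*

This is proved in Appendix A. Theorems 1–3 are derived in Appendix B.

## IV. Examples

The proofs for this section are in Appendix C.

### A. Perturbed Operators

Every bounded operator, however coherent, is close to operators covered by Theorem 1.

**Corollary 1.** *Fix $\rho\ge1$ and $\sigma,\theta\in(0,1)$, and let $\Omega^0$ have unit rows and $\|\Omega^0\|^2\le\rho$. Form $\Omega$ by adding independent $\mathcal N(0,\sigma^2I/n)$ vectors to the rows and normalising. For large $n$, with probability at least $1-e^{-c\theta n}$, the operator $\Omega$ satisfies the hypotheses of Theorem 1(a) and (b) for all $1\le q\le(1-\theta)n$, with parameters $64\rho$ and $\delta=\sigma\sqrt\theta/6$.*

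### B. Uniformly Normalised Tight Frames

The next criterion can be checked directly. It covers, for example, the union of the Dirac and cosine bases.

**Corollary 2.** *Fix $\rho\ge1$, $\alpha>0$ and $\theta\in(0,1)$. For large $n$, every UNTF with $a\le\rho n$ and $\max_{i\ne j}|\langle\omega_i,\omega_j\rangle|\le n^{-\alpha}$ satisfies the hypotheses of Theorem 1(a) and (b) for all $1\le q\le(1-\theta)n$, with $\delta=\sqrt{\theta/8}$.*

### C. Filter Banks

Finite differences and undecimated Haar transforms of fixed depth have constant coherence and short linear dependencies. They belong to the following class.

**Corollary 3.** *Let the rows of $\Omega$ be the normalised translates, on a periodic grid of $n$ points, of $F$ nonzero filters with integer taps and $\ell_1$ norm at most $B$. The rows may be expressed in any orthonormal basis. For each $\eta\in(0,1)$, and all $p$ outside a set of measure at most $\eta$, every row satisfies the conditions of Theorem 2, with $\gamma,\chi,\delta$ depending only on $F,B,\eta$.*

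The exceptional set may depend on the operator. For the other values of $p$, the output contains every row, and possibly further vectors to which Remark 1 applies.

## V. Summary and Conclusion

We have shown that the rows of a bounded, separated analysis operator can be found exactly in polynomial time from noiseless Gaussian cosparse signals, with cosparsity up to $(1-\theta)n$. The operator need not be random, incoherent or tight. The global search uses the monotonicity of null spaces in the cosupport, which every analysis operator has.

The exponents obtained are large, and we make no claim that the algorithm is practical. We also prove nothing about global convergence of the projected subgradient method of [1]. It remains open whether the exponent of the running time can be made independent of the conditioning, and whether a deterministic condition of this kind suffices when $n-q=o(n)$.

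## Appendix A. Theoretical Analysis of the Algorithm

We repeatedly use $\big|\,y/|y|-z/|z|\,\big|\le2|y-z|/|z|$.

### A. The Cumulant Walk

**Lemma 1.** *Let $\omega$ be $(\gamma,\chi)$-visible, $b=\Sigma\omega$ and $K=\chi/\gamma^2$. Suppose that $\|\hat T(v)-T(v)\|\le(\chi p/n)|v|^2$ for all $v$. Then the walk is well defined and, for $0<\varepsilon\le1$, its output satisfies*
$$\mathbb P\big(\big|\,y-b/|b|\,\big|\le\varepsilon\big)\ge n^{-CK^2}e^{-CK^2/\varepsilon^2}.$$

*Proof.* Put $\kappa=p/\chi$. By (2),
$$\Gamma(v)\succeq\frac{\chi p}n|v|^2I+\kappa\langle v,b\rangle^2bb^T.\tag{5}$$
Hence $W\succeq\chi pI$. Also $\omega^TW\omega\le\operatorname{tr}T(\omega)+4\chi p\le5\chi p$. Let $\beta=|W^{-1/2}b|$ and $e=W^{-1/2}b/\beta$. By Cauchy–Schwarz,
$$\beta^2\ge\frac{\langle b,\omega\rangle^2}{\omega^TW\omega}\ge\frac{\gamma^2}{5\chi p}.\tag{6}$$

Let $t_k=|\langle u_k,e\rangle|$. Since $\mathbb Et_0^2=1/n$ and $\mathbb Et_0^4\le3/n^2$, the Paley–Zygmund inequality gives $t_0\ge1/(2\sqrt n)$ with probability at least $3/16$.

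Condition on $u_k$, and put $v=W^{-1/2}u_k$. Then $\operatorname{tr}\Gamma(v)=1$ and $|\langle v,b\rangle|=\beta t_k$. By (5), we can realise the next draw as
$$y_{k+1}=\sqrt\kappa\,\beta t_k\zeta\,b+y',\tag{7}$$
where $\zeta\sim\mathcal N(0,1)$ and $y'$ is an independent centred Gaussian vector with $\mathbb E|y'|^2\le1$.

By Markov's inequality and symmetry, with probability at least $3/8$ we have both $|y'|\le2$ and $\langle W^{-1/2}y',e\rangle\ge0$. Suppose also that $\zeta\ge30K$. The component of $W^{-1/2}y_{k+1}$ along $e$ is then at least $\sqrt\kappa\beta^2t_k\zeta$. Its orthogonal component has norm at most $2/\sqrt{\chi p}$. By (6), their ratio is at least
$$\frac{p\beta^2t_k\zeta}2\ge\frac{t_k\zeta}{10K}\ge3t_k.$$
So, with conditional probability at least $e^{-CK^2}$,
$$t_{k+1}\ge\frac{3t_k}{\sqrt{1+9t_k^2}}\ge\min(2t_k,1/2).$$
It follows that $t_{k_0}\ge1/2$ with probability at least $n^{-CK^2}$.

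In the last step, require $|y'|\le2$ and $\zeta\ge20K/\varepsilon$. This has probability at least $e^{-CK^2/\varepsilon^2}$. Since $|b|\ge\gamma$, the first term of (7) has norm at least $\zeta/(5K)\ge4/\varepsilon$. Normalising gives the claim. ∎

### B. The Row Update

**Lemma 2.** *Let $\omega=\omega_i$ satisfy (R1) and (R2), and let $v$ be a unit vector with $|v-\omega|\le\varepsilon\le\varepsilon_0$. Put $z=v/(2\varepsilon)$ and $H=\mathbb E[\cos\langle z,x\rangle\,xx^T]$. If $\|\hat H-H\|\le\varepsilon p\gamma/32$, then every unit eigenvector for the least eigenvalue of $\hat H$ is within $\varepsilon/2$ of $\pm\omega$.*

*Proof.* Let $r=|Qz|$. Differentiating the Gaussian characteristic function twice gives
$$H=\mathbb EY,\qquad Y=(Q-Qzz^TQ)e^{-r^2/2}.$$
Write $H=H_0+H_1$, where $H_0$ is the contribution of the event $Q\omega=0$. On this event $r\le1/2$, so $Y\succeq\frac34e^{-1/8}Q\succeq Q/2$. The event contains $\{i\in\Lambda\}$. Thus (R1) gives
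$$H_0\omega=0,\qquad H_0\succeq\frac{p\gamma}2(I-\omega\omega^T).$$

In general, $\|Y\|\le(1+r^2)e^{-r^2/2}$, $Y\omega=YQ\omega$ and $|Q\omega|\le\varepsilon(1+2r)$. As $(1+r^2)(1+2r)\le10e^{r^2/4}$, we obtain
$$\|Y\|\le10e^{-r^2/4},\qquad|Y\omega|\le10\varepsilon e^{-r^2/4}.$$
If $|Q\omega|\ge\delta$, then $r\ge\delta/(4\varepsilon_0)$ and $e^{-r^2/4}\le c_0p\gamma$. Together with (R2), this shows that $\|H_1\|\le20c_0p\gamma$ and $|H_1\omega|\le20c_0\varepsilon p\gamma$. Therefore $E=\hat H-H_0$ satisfies
$$\|E\|\le p\gamma/16,\qquad|E\omega|\le\varepsilon p\gamma/16.$$

After a change of sign, write the eigenvector as $t\omega+w$, with $t\ge0$ and $w\perp\omega$. Its eigenvalue is at most $\omega^T\hat H\omega\le\|E\|$. Taking the inner product of the eigenvalue equation with $w$ gives
$$(p\gamma/2-2\|E\|)\,|w|^2\le|w|\,|E\omega|.$$
Hence $|w|\le\varepsilon/6$, and the distance to $\omega$ is at most $\sqrt2|w|\le\varepsilon/2$. ∎

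**Lemma 3.** *Let $\omega=\omega_i$ satisfy (R1) and (R2), and let $v$ be a fixed unit vector with $|v-\omega|\le\varepsilon_*$. With probability at least $1-C\sqrt{n/l_0}/(p\gamma)$, the unique minimiser of (4) is $w_*=\omega/\langle\omega,v\rangle$.*

*Proof.* Put $s(x)=0$ if $|\langle v,x\rangle|>\tau$. Otherwise put $s(x)=1$ if $\langle\omega,x\rangle=0$, and $s(x)=-1$ if not. The feasible points are $w_*+\Delta$ with $\Delta\perp v$. The objective at such a point exceeds its value at $w_*$ by at least
$$\sum_xs(x)|\langle\Delta,x\rangle|.\tag{8}$$
By homogeneity it suffices to show that (8) is positive for all unit $\Delta\perp v$. We bound its mean in three steps.

First, $|\langle\Delta,\omega\rangle|\le\varepsilon_*$, and so (R1) gives
$$\mathbb E[|\langle\Delta,x\rangle|;\,Q\omega=0]\ge\sqrt{2/\pi}\;\mathbb E[|Q\Delta|^2;\,i\in\Lambda]\ge p\gamma/2 .$$

Second, $\langle v,x\rangle=\langle v-\omega,x\rangle$ when $Q\omega=0$. The part of this expectation lost by discarding signals is therefore at most
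$$\tau^{-1}\mathbb E|\langle v-\omega,x\rangle\langle\Delta,x\rangle|\le\varepsilon_*/\tau=p\gamma/16 .$$

Third, consider the negative terms. The event $0<|Q\omega|<\delta$ contributes at most $c_0p\gamma$. If $|Q\omega|\ge\delta$, then $|Qv|\ge\delta/2$, and the conditional probability of $|\langle v,x\rangle|\le\tau$ is at most $2\tau/\delta$. By Cauchy–Schwarz, this case contributes at most $\sqrt{2\tau/\delta}=p\gamma/16$.

Altogether, $\mathbb E[s(x)|\langle\Delta,x\rangle|]\ge p\gamma/4$. By symmetrisation and the contraction principle [19],
$$\mathbb E\sup_{|\Delta|\le1}\Big|\frac1{l_0}\sum_xs(x)|\langle\Delta,x\rangle|-\mathbb E[s(x)|\langle\Delta,x\rangle|]\Big|\le4\sqrt{n/l_0}.$$
Markov's inequality completes the proof. ∎

### C. Proof of Proposition 2

All the accuracies needed below are at least $N^{-C}$, and $J\le C\log N$. Each of the following five steps fails with probability at most $1/(5n)$, if we choose the constant in $M$ and then the constant in $l_0$ large enough.

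*Moments.* Each entry of the empirical second and fourth moment tensors has variance at most $C/l_0$. By Chebyshev's inequality, the hypothesis on $\hat T$ in Lemma 1 holds, and $\|\hat\Sigma-\Sigma\|\le\varepsilon:=\gamma\varepsilon_0/8$.

*Walks.* For this $\varepsilon$, the probability in Lemma 1 is at least $N^{-C\chi^2/(\gamma^6\delta^2)}$. So each of the at most $a$ regular rows has a successful walk. Fix the first such walk for each row. Since $\hat\Sigma\succeq\gamma I/2$ and $|b|\le1$,
$$\big|\hat\Sigma^{-1}(|b|y)-\omega\big|\le\frac2\gamma\Big(\big||b|y-b\big|+\|\hat\Sigma-\Sigma\|\Big)\le\frac{4\varepsilon}\gamma .$$
After normalisation, $|v-\omega|\le\varepsilon_0$.

*Eigenvector updates.* Each batch is independent of the current vector in each of the selected repetitions. Conditionally, $\mathbb E\|\hat H-H\|_F^2\le3n^2/l_0$. A union bound over at most $aJ$ updates lets us apply Lemma 2 at each of them. Changes of sign do not affect the algorithm, so the final error is at most $\varepsilon_*$ up to sign.

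*Linear programs.* Lemma 3 and a union bound show that every regular row is stored exactly.

*Counting.* There are at most $M$ stored vectors, and they are independent of the last batch. By Hoeffding's inequality, all their empirical frequencies are within $p/(2n)$ of $\pi(w)$, except with probability $2M\exp(-l_0p^2/(2n^2))$. This is small enough because $\log M\le N^C$. Every stored row is therefore kept, and every kept vector has $\pi(w)\ge(1-1/n)p$. ∎

## Appendix B. Analysis of the Cosupport Models

Let $\omega$ be a row and $h=\omega^T\Sigma\omega$. Summing (1) over an orthonormal basis, and using $|\Sigma\omega|\ge h$, gives in both models
$$\operatorname{tr}T(\omega)=\operatorname{Cov}(|Q\omega|^2,\operatorname{tr}Q)+2(h-|\Sigma\omega|^2)\le\operatorname{Cov}(|Q\omega|^2,\operatorname{tr}Q)+2(1-h).\tag{9}$$
We also note that $\operatorname{tr}Q_\Lambda+|\Lambda|$ increases by $0$ or $1$ when a row is added.

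### A. Independent Cosupports

*Proof of Theorem 2.* Harris' inequality gives $\operatorname{Cov}(|Q\omega_i|^2,\operatorname{tr}Q+|\Lambda|)\le0$. Differentiating the product measure gives $\operatorname{Cov}(|Q\omega_i|^2,|\Lambda|)=p(1-p)h_i'(p)$. So (9) yields
$$\operatorname{tr}T(\omega_i)\le p\chi_i(p).$$
By Proposition 1, the rows in the statement are regular, and Proposition 2 applies.

Since $\int_0^1|h_i'|\le1$, the inequality $|h_i'|>\chi/2$ holds on a set of measure at most $2/\chi$. The other term of $\chi_i$ exceeds $\chi/2$ only if $p<4/\chi$. ∎

*Proof of Theorem 3.* Write $\operatorname{tr}T(v)=v^TGv$ with $G$ symmetric. Proposition 1 gives $G\succeq0$. By (1),
$$\operatorname{tr}G=\operatorname{Var}(\operatorname{tr}Q)+2\operatorname{tr}(\Sigma-\Sigma^2)\le3pa.$$
Here the variance is at most $pa$ by the Efron–Stein inequality [19], and $\operatorname{tr}(\Sigma-\Sigma^2)\le\operatorname{tr}(I-\Sigma)\le\mathbb E|\Lambda|=pa$. Thus $\sum_i\operatorname{tr}T(\omega_i)\le3\rho pa$. With $\chi=3\rho/\eta$, all but at most $\eta a$ rows satisfy $\operatorname{tr}T(\omega_i)\le\chi p$.

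Among these rows, those with $h_i<\eta$ are approximated by $w=0$, which we put in the list. The others are $(\eta,\chi)$-visible.

Independent Gaussian noise leaves the fourth cumulant unchanged and adds $\sigma^2I$ to the covariance. With the stated training size, we can therefore estimate $T$ as required by Lemma 1, and $\Sigma$ to within $\varepsilon=\eta/16$, with failure probability at most $1/(2n)$. Run $n^{C(\rho,\eta)}$ walks, so that every visible row has a successful one except with probability $1/(2n)$.

For each output $y$ and each multiple $t$ of $\varepsilon$ in $[0,1]$, list a minimiser $w$ of $|\hat\Sigma w-ty|$ over the unit ball. For a successful walk and a suitable $t$, we have $|\hat\Sigma\omega-ty|\le3\varepsilon$. Hence $|\hat\Sigma(w-\omega)|\le6\varepsilon$ and $|\Sigma(w-\omega)|\le8\varepsilon$. Finally,
$$\mathbb E\langle w-\omega,x\rangle^2\le2|\Sigma(w-\omega)|\le\eta .\qquad∎$$

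### B. Fixed Cosparsity

Harris' inequality fails for sets of a fixed size. The next lemma bounds the defect.

**Lemma 4.** *Let $f,g$ be decreasing functions on the subsets of an $m$-element set, and put $S_f(R)=\sum_j[f(R)-f(R\cup\{j\})]$. Let $R$ and $R'$ be uniform subsets of sizes $s$ and $s-1$, where $1\le s\le m$. Then*
$$\operatorname{Cov}(f(R),g(R))\ge-\frac s{(m-s+1)^2}\sqrt{\mathbb ES_f(R')^2\;\mathbb ES_g(R')^2}.$$

*Proof.* Reveal the elements of $R$ in random order. The covariance is the sum of the expected conditional covariances of the $s$ pairs of martingale increments.

At step $k$, let $P$ be the set already revealed. Let $u=m-k+1$ be the number of remaining elements, and put $t=s-k$. Let $f_j,g_j$ be the conditional means if the next element is $j$. The conditional covariance is
$$\frac1{2u^2}\sum_{j\ne j'}(f_j-f_{j'})(g_j-g_{j'}).\tag{10}$$
With $U$ ranging over the $t$-subsets of the remaining elements, define
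$$\phi_j=\binom{u-1}t^{-1}\sum_U\big[f(P\cup U)-f(P\cup U\cup\{j\})\big].$$
Define $\phi_{jj'}$ by restricting this sum to sets $U$ that contain neither $j$ nor $j'$. Define $\psi_j,\psi_{jj'}$ in the same way from $g$. Then $0\le\phi_{jj'}\le\phi_j$ and $0\le\psi_{jj'}\le\psi_j$.

Outcomes containing both $j$ and $j'$ cancel in $f_j-f_{j'}$, so $f_j-f_{j'}=\phi_{j'j}-\phi_{jj'}$. Each summand in (10) is therefore at least $-\phi_{j'}\psi_j-\phi_j\psi_{j'}$. For uniform $U$,
$$\sum_j\phi_j=\frac u{m-s+1}\,\mathbb E[S_f(P\cup U)\mid P].$$
So (10) is at least
$$-(m-s+1)^{-2}\,\mathbb E[S_f(P\cup U)\mid P]\;\mathbb E[S_g(P\cup U)\mid P].$$
The set $P\cup U$ is distributed as $R'$. Apply Cauchy–Schwarz and sum over $k$. ∎

*Proof of Theorem 1(a).* Put
$$L=\rho/\delta^2,\qquad\gamma=\tfrac12e^{-2L/\theta},\qquad\chi=18L^2/\theta^2 .$$
We show that every row $\omega=\omega_i$ is $(\gamma,\chi,\delta)$-regular for large $n$. Proposition 2 then gives the result, since $p\ge1/a$ implies $N\le n^3$ for large $n$. Note that $a-q\ge\theta a$.

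Let $D_j(\Lambda)=Q_\Lambda-Q_{\Lambda\cup\{j\}}$ and $D(\Lambda)=\sum_jD_j(\Lambda)$. Each $D_j(\Lambda)$ is either zero or the projector onto $Q_\Lambda\omega_j$. Hence $\|D(\Lambda)\|\le a$ always. If $\Lambda$ is not $\delta$-bad, then
$$D(\Lambda)\preceq\delta^{-2}Q_\Lambda\Omega^T\Omega Q_\Lambda\preceq LQ_\Lambda.\tag{11}$$
A uniform set of size $k\le q$ is bad with probability at most $a^{-2}$, even after conditioning on its containing or avoiding $i$. In all these cases,
$$\mathbb E\|D\|^2\le2L^2,\qquad\mathbb E\|D\|\le2L.\tag{12}$$

*Condition (R2).* The probability in question is at most $a^{-3}$, which is below $c_0p\gamma$ for large $n$.

*Condition (R1).* Add uniformly chosen new rows one at a time, starting from either $\emptyset$ or $\{i\}$. Write $Q_k$ for the projector when the set $\Lambda_k$ has size $k$. Then
$$\mathbb E[Q_{k+1}\mid\Lambda_k]=Q_k-\frac{D(\Lambda_k)}{a-k}.\tag{13}$$
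Using (11) on good sets and $Q_{k+1}\succeq0$ on bad ones, we get
$$\mathbb EQ_{k+1}\succeq\Big(1-\frac L{\theta a}\Big)\mathbb EQ_k-a^{-2}I .$$
For large $n$, $(1-L/(\theta a))^a\ge2\gamma$ and $1/a\le\gamma$. Starting from $\emptyset$ gives $\Sigma\succeq\gamma I$. Starting from $\{i\}$ gives
$$\mathbb E[Q\mid i\in\Lambda]\succeq2\gamma(I-\omega\omega^T)-\gamma I .$$
The left side annihilates $\omega$, so restricting to $\omega^\perp$ proves (R1).

*The trace bound.* By (12) and (13), $1-h\le2Lp/\theta$. Apply Lemma 4 to $f=|Q\omega|^2$ and $g=-\operatorname{tr}Q-|\Lambda|$, for which $S_f\le\|D\|$ and $S_g\le a$. As $|\Lambda|$ is constant, this gives
$$\operatorname{Cov}(|Q\omega|^2,\operatorname{tr}Q)\le2Lp/\theta^2.$$
By (9), $\operatorname{tr}T(\omega)\le6Lp/\theta^2\le\chi p$.

*Inequality (2).* Let $v,w$ be unit vectors. Condition on whether $i\in\Lambda$, and apply Lemma 4 to the other $a-1$ rows. By (12), each conditional covariance of $|Qv|^2$ and $|Qw|^2$ is at least $-2L^2p/(\theta^2a)$. (If $q=1$ and $i\in\Lambda$, it is zero.) Put
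$$A=\mathbb E[Q\mid i\notin\Lambda]-\mathbb E[Q\mid i\in\Lambda].$$
By (1) and the law of total covariance,
$$w^TT(v)w\ge p(1-p)(v^TAv)(w^TAw)-\frac{2L^2p}{\theta^2a}.\tag{14}$$

Let $U$ be a uniform $(q-1)$-set avoiding $i$, and let $j$ be uniform outside $U\cup\{i\}$. Then $A=\mathbb ED_i(U)-\mathbb ED_j(U)$. By (12),
$$-\nu I\preceq A\preceq I,\qquad\nu=\frac{2L}{\theta a}\le1 .$$
Thus $0\preceq A+\nu I\preceq2I$. Also $(A+\nu I)\omega=b/(1-p)+\nu\omega$, where $b=\Sigma\omega$. It follows that
$$v^TAv+\nu\ge\tfrac12\langle v,(A+\nu I)\omega\rangle^2\ge\tfrac14\langle v,b\rangle^2-\tfrac12\nu^2 .$$
So $v^TAv+2\nu\ge\langle v,b\rangle^2/4$, and likewise for $w$. Multiplying these inequalities and using $A\preceq I$ gives
$$(v^TAv)(w^TAw)\ge\tfrac1{16}\langle v,b\rangle^2\langle w,b\rangle^2-8\nu .$$
Substitution in (14) yields
$$w^TT(v)w\ge\frac{\theta p}{16}\langle v,b\rangle^2\langle w,b\rangle^2-\frac{18L^2p}{\theta^2n}.$$
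As $\chi\ge16/\theta$, this proves (2). ∎

*Proof of Theorem 1(b).* By Proposition 2, it suffices to show that $\pi(w)<(1-1/n)p$ for every unit vector $w$ not parallel to a row.

Call a set of rows a *representation* if it is minimal among the sets whose span contains $w$. Every representation has at least two elements, and an independent set contains at most one representation. The number $\pi(w)$ is the probability that $\Lambda$ contains a representation.

Let $r=\lceil(1-\theta/2)n\rceil$, and choose an integer $k=k(\rho,\theta)$ with $2\rho(1-\theta/2)^k\le\theta/4$. For large $n$, any fixed set of at most $2k$ rows lies in a uniform $r$-set with probability at least $(4\rho)^{-2k}>a^{-3}$. Every such set is therefore independent. So at most one representation has size at most $k$, and it contributes at most $p^2\le(1-\theta)p$.

For the larger representations, draw $\Lambda$ as a uniform $q$-subset of a uniform $r$-set. Except with probability $a^{-3}$, the $r$-set is independent and contains at most one representation. If this representation has more than $k$ elements, it lies in $\Lambda$ with probability at most
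$$(q/r)^{k+1}\le2\rho p\,(1-\theta/2)^k\le\theta p/4 .$$
Hence $\pi(w)\le(1-3\theta/4)p+a^{-3}<(1-1/n)p$ for large $n$. ∎

## Appendix C. Verifying the Conditions for the Examples

*Proof of Corollary 1.* Let $\tilde\omega_j$ be the perturbed rows before normalisation. By Gaussian concentration, with probability at least $1-Cae^{-cn}$ all their norms lie in $[1/2,3]$ and the perturbation has operator norm at most $3\sqrt\rho$. Then $\|\Omega\|^2\le64\rho$. The rows are almost surely in general position.

Fix $\Lambda$ with $|\Lambda|\le(1-\theta)n$, and $j\notin\Lambda$. Given the other rows, $Q_\Lambda\tilde\omega_j$ is Gaussian with variance $\sigma^2/n$ in each of at least $\theta n$ dimensions. By Anderson's inequality [20], shifting a centred Gaussian cannot increase the mass of a centred ball. So
$$\mathbb P\big(|Q_\Lambda\tilde\omega_j|<\sigma\sqrt\theta/2\big)\le e^{-c\theta n}.$$
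For each $k\le(1-\theta)n$, the expected fraction of $k$-sets for which this happens for some $j\notin\Lambda$ is at most $ae^{-c\theta n}$. By Markov's inequality, all these fractions are at most $a^{-3}$, except with probability $a^5e^{-c\theta n}$. Normalisation loses at most a factor of $3$ in the distances. ∎

*Proof of Corollary 2.* Write $\varrho=a/n$, and fix an even integer $m\ge\max(10,6/\alpha)$. In this proof, constants may depend on $\rho,\theta,m$, and $\|\cdot\|_m$ is the entrywise $\ell_m$ norm.

Add uniformly chosen rows one at a time, up to size $r=\lceil(1-\theta/2)n\rceil\le(1-\theta/4)n$. At size $k$, let $G$ be the Gram matrix of the vectors $Q_{\Lambda_k}\omega_j$, $j\notin\Lambda_k$. Tightness gives $G^2=\varrho G$. Put
$$d_k=\frac{\varrho(n-k)}{a-k}\in[\theta/4,1],\qquad Z=G-d_kI,\qquad\Phi_k=\|Z\|_m^m .$$
Freeze the process as soon as $\Phi_k>(\theta/8)^m$. Until then, $G_{jj}\ge\theta/8$ for all $j$. So the chosen rows are independent, and all other rows are at distance at least $\sqrt{\theta/8}$ from their span. It suffices to show that freezing by size $r$ has probability at most $a^{-3}$.

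Consider a step before freezing, and write $d=d_k$ and $u=a-k$. If row $j$ is added, the new $Z$ is a principal submatrix of $Z+X$, where
$$X_{st}=-\frac{Z_{sj}Z_{jt}}{G_{jj}}+\frac{\varrho-d}{u-1}\mathbf 1_{s=t}.$$
We have $Z^2=(\varrho-2d)Z+d(\varrho-d)I$. With $y_j=1/G_{jj}-1/d$, averaging over $j$ gives
$$\mathbb E_jX=-\frac1u\Big(\frac{\varrho-2d}dZ+Z\operatorname{diag}(y)Z\Big)+\frac{\varrho-d}{u(u-1)}I .$$
Here $|y_j|\le C|Z_{jj}|$ and $\|Z\|\le\varrho$. The bound $\|Z\operatorname{diag}(y)Z\|_m\le\varrho^2\|y\|_m$ holds for exponents $2$ and $\infty$, and hence for $m$ by interpolation. With $\xi=n^{-1/2+1/m}$, we get
$$\|\mathbb E_jX\|_m\le\frac Cn(\|Z\|_m+\xi).$$

The entrywise square $Z\circ Z$ has row and column sums at most $\varrho^2$. Therefore $\|(Z\circ Z)^2\|_{m/2}\le\varrho^2\|Z\|_m^2$. Also $\sum_j(\sum_sZ_{sj}^m)^2\le\Phi_k$, because $\Phi_k\le1$. These facts give
$$\|\mathbb E_j(X\circ X)\|_{m/2}\le\frac Cn(\|Z\|_m^2+\xi^2),\qquad\mathbb E_j\|X\|_m^m\le\frac Cn(\Phi_k+\xi^m).$$

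Apply the inequality $(z+x)^m\le z^m+mz^{m-1}x+C(z^{m-2}x^2+x^m)$ entrywise, followed by the inequalities of Hölder and Young. The result is
$$\mathbb E_j\Phi_{k+1}+\xi^m\le(1+C/n)(\Phi_k+\xi^m).$$
This also holds after freezing. Since $\Phi_0\le a^2n^{-\alpha m}$, we obtain
$$\mathbb E\Phi_r\le C(a^2n^{-\alpha m}+n^{1-m/2})\le Cn^{-4}.$$
Markov's inequality finishes the proof. ∎

*Proof of Corollary 3.* The conditions are invariant under orthogonal changes of basis, so we work in the grid basis. Discard the values of $p$ outside $[\eta/8,1-\eta/8]$.

*Condition (R1).* Each row touches at most $B$ coordinates, and each coordinate is touched by at most $FB$ rows. Put $\gamma=(\eta/8)^{FB^2}$. A coordinate is touched by no row of $\Lambda$ with probability at least $\gamma$. Since $Q$ dominates the projector onto the untouched coordinates, $\Sigma\succeq\gamma I$.

Now condition on $i\in\Lambda$, and let $U$ be the support of $\omega_i$. The same bound holds for each coordinate outside $U$. With probability at least $\gamma$, no other row of $\Lambda$ touches $U$. In that case, the null space also contains every vector supported in $U$ and orthogonal to $\omega_i$. Adding these mutually orthogonal projectors and taking expectations proves (R1).

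*The bound on $\chi_i$.* Translates of a filter have the same function $\chi_i$. By Theorem 2, the choice $\chi=24F/\eta$ excludes a set of values of $p$ of measure at most $\eta/4$.

*Condition (R2).* Give the rows independent uniform arrival times in $(0,1)$. Let $d_j$ be the distance from $\omega_j$ to the span of the earlier rows. The rows with $d_j>0$ are independent, and the product of their $d_j^2$ is their Gram determinant. Before normalisation this determinant is a positive integer. Hence
$$\prod_{j:\,d_j>0}d_j\ge B^{-n}.$$
As every $d_j\le1$, at most $n\log B/\log(1/\delta)$ rows have $0<d_j<\delta$.

Let $\beta_j(p)$ be the probability in (R2) for row $j$. Given that $j$ arrives at time $p$, each other row precedes it independently with probability $p$. So $\int_0^1\beta_j(p)\,dp\le\mathbb P(0<d_j<\delta)$. By translation invariance, summing over one translate of each filter gives
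$$\sum_{j=1}^F\int_0^1\beta_j(p)\,dp\le\frac{\log B}{\log(1/\delta)} .$$
Choose $\delta=\delta(F,B,\eta)$ so that the right side is at most $c_0\gamma\eta^2/16$. Outside a set of measure $\eta/2$, every remaining $p$ then satisfies $\beta_j(p)\le c_0\gamma\eta/8\le c_0\gamma p$ for all $j$. The total excluded measure is at most $\eta$. ∎
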